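\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sparse Regression with Unknown, Covariate-Dependent Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent work on shrinkage priors gives every observation its own unknown variance and proposes regression as the next problem. In regression these variances may depend on the covariates. We consider $n$ observations, $p$ independent standard normal covariates, at most $q$ nonzero coefficients, and conditionally normal errors. The error variance depends on the covariates in an arbitrary unknown way, subject only to being at most one with probability at least $m/n$. Suppose that $q\leq\sqrt p$ and that $m/q$ exceeds a fixed power of $\log(np)$. We prove that the minimax squared error, in probability and up to logarithmic factors, is
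\[
qn^{1/3}m^{-4/3}+n^2m^{-3}+q^2n^2m^{-4}.
\]
One estimator, which is not computationally efficient, attains this rate without knowing $q$ or $m$. When the support is known, the last term is replaced by $q^3nm^{-4}$. Not knowing the support can therefore cost a power of $n$, and can make consistent estimation impossible.
\end{abstract}

\section{Introduction}

A basic message of high dimensional statistics is that not knowing where the signals are costs very little. In regression with a well conditioned design and a common error variance, the price is a logarithmic factor \citep{raskutti2011,verzelen2012}. Global-local priors such as the horseshoe \citep{carvalho2010} are judged by whether they pay only this price \citep{vanderpas2014}.

Data pooled from different instruments, laboratories or surveys seldom have a common variance. \citet{bg2026} study global-local priors for sparse normal means when each observation has its own unknown variance, and they close by proposing an extension to regression. That extension raises a question with no counterpart for normal means. The precision of an observation may depend on its covariates, so the accurate observations need not resemble the rest of the design. Before any prior can be called minimax in this setting, one needs to know the minimax rate.

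Two lines of earlier work are relevant. In the classical one, the dimension is fixed and the variance function is estimated by nonparametric smoothing \citep{carroll1982,robinson1987}. The second assumes only that some unknown $m$ of the $n$ variances are at most one. \citet{liang2020} introduced this subset-of-signals model for a common mean. \citet{compton2024} found its rate up to logarithms, and \citet{han2026} attained that rate by empirical Bayes. The work closest to ours is that of \citet{compton2026}. They treat regression on $q$ covariates with variances assigned independently of the covariates, and find a transition at $m\approx q^{3/4}n^{1/4}$. Dependence on the covariates has been studied for outlying responses in a contamination model by \citet{diakonikolas2026}.

We study the subset-of-signals model with arbitrary dependence between variances and covariates. The design is standard normal, and our upper bounds assume that $m/q$ exceeds a fixed power of $\log(np)$. We find the minimax rate, up to logarithms, for $q$-sparse coefficients with $q\leq\sqrt p$, and also when the support is known. Up to logarithms, the number of accurate observations that is necessary and sufficient for consistency is as follows.
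\begin{center}
\begin{tabular}{lcc}
\hline
Variances & Support known & Support unknown, $q\leq\sqrt p$\\
\hline
independent of the covariates & $q^{3/4}n^{1/4}$ & $q^{3/4}n^{1/4}$\\
dependent on the covariates & $\max(n^{2/3},\,q^{3/4}n^{1/4})$ & $\max(n^{2/3},\,\sqrt{qn})$\\
\hline
\end{tabular}
\end{center}
The second row is our contribution. It shows that the usual logarithmic price for sparsity is unattainable in general, by any prior or any other method.

The upper bounds rest on showing that the accurate observations can be badly conditioned in only logarithmically many directions. These directions can be found without identifying the accurate observations, and then estimated one at a time. We use several ideas from elsewhere. The first stage is a minimum distance fit in the manner of \citet{yatracos1985}. The rescaling of the covariates is modelled on the outlier removal of \citet{blum1998} and \citet{dunagan2004}. The correction step combines debiasing \citep{zhang2014} with hard thresholding \citep{blumensath2009}. One lower bound adapts the constructions of \citet{ren2015} and \citet{cai2017} for a single coefficient.

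Sections~\ref{sec:res-sparse} and~\ref{sec:res-known} state the results for unknown and known support. Sections~\ref{sec:pf-sparse} and~\ref{sec:pf-known} contain the corresponding lemmas and proofs. Section~\ref{sec:remarks} lists what remains open.

\section{The Results: Unknown support}\label{sec:res-sparse}

We observe $n$ independent copies $(x_i,Y_i)$ of a pair $(x,Y)$ from the following model:
\begin{itemize}
\item[(i)] $x\sim\mathrm N(0,I_p)$;
\item[(ii)] $\sigma>0$ is unobserved and has an arbitrary conditional distribution given $x$;
\item[(iii)] $Y\mid x,\sigma\sim\mathrm N(x^\top\theta_0,\sigma^2)$;
\item[(iv)] $\theta_0\in L_0(q)=\{\theta\in\R^p:\sum_j\one\{\theta_j\neq0\}\leq q\}$ and $\PP(\sigma\leq1)\geq m/n$.
\end{itemize}
For integers $1\leq q\leq p$ and $0\leq m\leq n$, let $\cP(q,m)$ be the set of these laws. It allows variance functions $\sigma(x)$ with no smoothness. It also allows random variances, such as exponential or inverse gamma variances whose parameters vary with $x$. Write
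\[
\varepsilon=\frac mn,\qquad \kappa=\frac{qn^{1/3}}{m^{4/3}}=\frac{q}{n\varepsilon^{4/3}},\qquad L=\log(8np).
\]
A sample may contain no accurate observation at all, so we measure the error in probability. The first theorem is the lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for $1\leq q\leq p$, $q\leq m\leq n$ and every estimator $\hat\theta$,
\begin{equation}\label{eq:lower}
\sup_{\cP(q,m)}\PP\left[\|\hat\theta-\theta_0\|^2\geq c\left\{\kappa+\kappa^3+\frac{n^2}{m^3}+\frac{\min(q^2,p)\,n^2}{m^4}\right\}\right]\geq\frac14 .
\end{equation}
The bound without its last term holds even if the support of $\theta_0$ is known to lie in a given set of size $q$.
\end{theorem}

The second theorem gives the upper bound.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and an estimator $\hat\theta$, depending on neither $q$ nor $m$, such that whenever $1\leq q\leq p$ and $qL^C\leq m\leq n$,
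\begin{equation}\label{eq:upper}
\sup_{\cP(q,m)}\PP\left[\|\hat\theta-\theta_0\|^2>L^C\left\{\kappa+\frac{n^2}{m^3}+\frac{q^2n^2}{m^4}\right\}\right]\leq\frac1n .
\end{equation}
\end{theorem}

For $q\leq\sqrt p$ the two bounds agree up to a power of $L$. The term $\kappa^3=q^3n/m^4$ is absent from \eqref{eq:upper} because it is at most $q^2n^2/m^4$.

The three terms have different sources. The first arises because accurate observations can hide among inaccurate ones. The second arises because they can all lie in a slab of width about $m/n$. The third arises because that slab can be tilted in a sparse direction by an undetectable amount. A slab inflates the squared error across it by the factor $(n/m)^2$, so one might expect this factor to multiply $\kappa$. Theorem~\ref{thm:upper} shows that the effects only add.

\section{The Results: Known support}\label{sec:res-known}

Suppose now that the support is known. Discarding the other covariates leaves model (i)--(iv) with $p=q$. The first theorem of this section matches the known-support part of Theorem~\ref{thm:lower} up to a power of $L$.

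\begin{theorem}\label{thm:known}
Let $p=q$. There are an absolute constant $C$ and an estimator $\hat\theta$, not depending on $m$, such that whenever $qL^C\leq m\leq n$,
\[
\sup_{\cP(q,m)}\PP\left[\|\hat\theta-\theta_0\|^2>L^C\left\{\kappa+\kappa^3+\frac{n^2}{m^3}\right\}\right]\leq\frac1n .
\]
\end{theorem}

For example, take $n$ covariates, $q=\lfloor n^{1/2}\rfloor$ and $m=\lfloor n^{3/4}\rfloor$. With the support known, the minimax squared error is $n^{-1/6}$ up to logarithms. With the support unknown, Theorem~\ref{thm:lower} shows that no estimator is uniformly consistent.

The next result shows that this gap is caused by dependence on the covariates. It is a sparse counterpart of the rate of \citet{compton2026}, and follows from our proofs with no extra work.

\begin{theorem}\label{thm:indep}
Let $1\leq q\leq p$ and $qL^C\leq m\leq n$, where $C$ is a large absolute constant. Restrict $\cP(q,m)$ to laws under which $\sigma$ is independent of $x$. Then \eqref{eq:lower} holds with the expression in braces replaced by $\kappa+\kappa^3$, even for a known support. With the same replacement, \eqref{eq:upper} holds for an estimator that uses $q$ but not the support.
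\end{theorem}

\section{Proofs: Unknown support}\label{sec:pf-sparse}

The upper bound needs five lemmas. The first two attach a bandwidth and a covariate window to a given law. The next two show that these choices remain valid when they are computed from a fitted law. The fifth estimates the coefficients in the badly conditioned directions.

Put $K=L^{c_0}$. We write $A\lesssim B$ if $A\leq L^cB$ for an absolute constant $c$ that does not depend on $c_0$. Only finitely many such bounds occur. We can therefore take $c_0$ so large that every quantity shown to be $\lesssim K^{-1/2}$ is at most $L^{-10}$. The constant $C\geq3c_0$ in the theorems is chosen last. Thus we may assume that $n\geq K^3$ and that $L$ exceeds any fixed absolute constant. A quantity is \emph{negligible} if it is at most $e^{-L^2/5}$, which is smaller than every power of $1/(np)$ that appears. We use $C_1$ for a generic absolute constant.

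For a bandwidth $h\geq1$, let $\beta=h/(h^2+\sigma^2)^{1/2}$ and $\xi=(Y-x^\top\theta_0)/h$. Put $\varphi(r)=e^{-r^2/2}$ and $\psi(r)=r\varphi(r)$. If $r=\xi+t$ with $t$ a function of $x$, Gaussian integration gives
\begin{equation}\label{eq:means}
\begin{gathered}
\E[\varphi(r)\mid x,\sigma]=\beta e^{-\beta^2t^2/2},\qquad
\E[\psi(r)\mid x,\sigma]=\beta^3te^{-\beta^2t^2/2},\\
\E[\psi'(r)\mid x,\sigma]=\beta^3(1-\beta^2t^2)e^{-\beta^2t^2/2}.
\end{gathered}
\end{equation}
Also $\psi^2+\psi'^2\leq C_1\varphi$. So $\beta^3$ governs the slope of an estimating equation based on $\psi$, and $\beta$ governs its variance.

\begin{lemma}\label{lem:band}
Let $m\geq K^3q$. For every law in $\cP(q,m)$ there is $h\geq1$ such that $a=\E\beta^3$ and $b=\E\beta$ satisfy
\begin{equation}\label{eq:band}
\frac{a^2}{b}\geq\frac{K^2q}{n},\qquad \varepsilon h\lesssim a,\qquad \frac{qh^2b}{na^2}\lesssim\kappa+K^4\kappa^3 .
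\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=K^2q/n\leq\varepsilon/K$ and $b_*=\min\{\varepsilon^{2/3},\varepsilon^2/(9\delta)\}\geq\varepsilon$. Let $b_1$ be the value of $b$ at $h=1$. If $b_1\leq b_*$, take $h=1$. Then $a\geq\varepsilon/3$, and all three claims follow.

Suppose that $b_1>b_*$. Summing over the at most $2L$ powers of two in $[1,2n]$, we have
\[
b_1\leq\frac1n+\sum_h\frac2h\,\PP(\sigma\leq h).
\]
Since $b_1\geq2/n$, some $h$ satisfies $\PP(\sigma\leq h)\geq b_1h/(8L)$. For this $h$,
\[
a\geq b_1h/(24L),\qquad b\leq b_1h\leq8L .
\]
Hence $\varepsilon h\lesssim a$ and $\delta b/a^2\lesssim\delta/\varepsilon\leq1/K$. Finally,
$h^2b/a^2\lesssim h/b_1\lesssim b_*^{-2}\leq\varepsilon^{-4/3}+81\delta^2\varepsilon^{-4}$. Multiplying by $q/n$ gives the last claim.
\end{proof}

Keep $h$, $a$ and $b$ fixed. Let $J\subset\{1,\ldots,p\}$, and let $Q$ be a positive semidefinite matrix vanishing outside $J\times J$. Define
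\[
M=I_p+Q,\qquad z=M^{1/2}x,\qquad W=\one\{x^\top Qx\leq L^2\},
\]
\[
\bar b=\min(b,\|M\|^{-1/2}),\qquad \lambda=\frac1a\sqrt{\frac{\bar b}{n}},\qquad k=\left\lceil\frac1{K\lambda^2}\right\rceil .
\]
Here $\lambda$ will be the standard error of one rescaled coefficient, and $k$ is a working sparsity level. By \eqref{eq:band} and $a\leq b$,
\begin{equation}\label{eq:sizes}
a\geq K^2q/n,\qquad \sqrt q\,\lambda\leq1/K,\qquad k\geq q,\qquad k\lambda^2\leq2/K .
\end{equation}
Call a unit vector \emph{admissible} if it has at most $2k$ nonzero coordinates outside $J$. Multiplication by $M^{\pm1/2}$ leaves the coordinates outside $J$ unchanged.

We will often truncate as follows. Since $(M^{1/2}-I_p)^2\preceq Q$, we have $\|z-x\|\leq L$ when $W=1$. Thus, for every fixed unit vector $e$,
\begin{equation}\label{eq:trunc}
\PP(W=1,\ |z^\top e|>2L)\leq2e^{-L^2/2}.
\end{equation}
By the Cauchy--Schwarz inequality, this event contributes negligibly to the mean of any bounded variable multiplied by $W$ and by at most four factors $z^\top u$ with $\|u\|=1$.

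\begin{lemma}\label{lem:window}
For the law in Lemma~\ref{lem:band}, one can choose $J$ and $Q$ so that $\operatorname{rank}Q\leq2L$, $|J|\leq4Lk$, $\|M\|^{-1/2}\geq a/2$, and
\[
\E[W\beta]\leq2L\bar b,\qquad \E[W\beta^3(z^\top e)^2]\geq\frac a{9L}\quad\text{for every admissible }e .
\]
In particular, $\bar b\geq a/2$.
\end{lemma}

\begin{proof}
Write $\omega=\exp(-x^\top Qx/2)$, and start with $Q=0$ and $J=\emptyset$. Suppose that some $e$, admissible for the current $J$ and $k$, satisfies
\[
\E[\omega\beta^3(z^\top e)^2]<a/(8L).
\]
Put $u=M^{1/2}e$, replace $Q$ by $Q+3uu^\top$, and add the support of $u$ to $J$. Repeat for as long as possible.

Each step multiplies $\det M$ by $4$. It also multiplies $\omega$ by $\exp\{-3(z^\top e)^2/2\}$, so it lowers $\E[\omega\beta^3]$ by at most $3a/(16L)$. After $j\leq2L$ steps,
\[
a/2\leq\E[\omega\beta^3]\leq\E\omega=(\det M)^{-1/2}=2^{-j}.
\]
As $a\geq2/n$, this forces $j\leq\log_2n<2L-1$. The procedure therefore stops within $2L$ steps, and then $\|M\|^{-1/2}\geq(\det M)^{-1/2}\geq a/2$. Since $k$ never decreases, $|J|\leq4Lk$ at the end.

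On $\{W=0\}$ we have $\omega\leq e^{-L^2/2}$, while $\E(z^\top e)^2\leq\|M\|\leq n^2$. So the stopping condition gives the stated lower bound. Considering the leading eigenvector of $Q$ gives $\E W\leq\min(1,L\|Q\|^{-1/2})\leq2L\|M\|^{-1/2}$. Together with $\E\beta=b$, this bounds $\E[W\beta]$.
\end{proof}

Now fix all the objects given by these two lemmas, including the numbers $a$ and $\bar b$. Call a law in $\cP(q,0)$ \emph{regular} if
\begin{equation}\label{eq:regular}
\E[W\beta]\leq5L\bar b,\qquad \E[W\beta^3]\leq3a,\qquad \E[W\beta^3(z^\top e)^2]\geq\frac a{10L}\ \text{ for every admissible }e .
\end{equation}
The law from which the objects were built is regular.

\begin{lemma}\label{lem:compare}
Let $P_1,P_2\in\cP(q,0)$ have coefficients $\theta_1,\theta_2$, and let $P_1$ be regular. Put $r=(Y-x^\top\theta_1)/h$ and $v=M^{-1/2}(\theta_2-\theta_1)/h$. Let $e$ be a unit vector and let $1\leq s\leq k$. Suppose that
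\[
\big|\sqrt{P_1(B)}-\sqrt{P_2(B)}\big|\leq L^7\sqrt{s/n}
\]
for all sets $B=\{W=1,\ z^\top e\in I_1,\ r\in I_2\}$, where $I_1,I_2$ are intervals. Then:
\begin{itemize}
\item[(a)] for $j\in\{0,1,2\}$ and $F\in\{\varphi,\psi,\psi'\}$, $\ |(\E_1-\E_2)[W(z^\top e)^jF(r)]|\lesssim a\sqrt s\,\lambda$;
\item[(b)] if $v=\|v\|e$, then $\|v\|\lesssim\sqrt s\,\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, we may replace $(z^\top e)^j$ by $(z^\top e)^j\one\{|z^\top e|\leq2L\}$. As a function of $z^\top e$, this is a signed mixture of indicators of intervals, with total weight $\lesssim1$. Also,
\[
F(r)=-\int_0^\infty F'(t)\one\{0\leq r\leq t\}\,dt+\int_0^\infty F'(-t)\one\{-t\leq r<0\}\,dt .
\]
If $I_2\subset[-t,t]$, then
\begin{equation}\label{eq:smallres}
P_1(B)\leq\E_1[W\min(1,th/\sigma)]\leq2(1+t)\E_1[W\beta]\lesssim(1+t)\bar b .
\end{equation}
By \eqref{eq:sizes}, $s/n\leq2a^2/(K\bar b)\leq\bar b$. The hypothesis therefore gives
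\[
|P_1(B)-P_2(B)|\lesssim(1+t)\sqrt{\bar bs/n}=(1+t)a\sqrt s\,\lambda .
\]
Since $\int(1+|t|)|F'(t)|\,dt<\infty$, part (a) follows.

Under $P_2$, formulas \eqref{eq:means} hold with $t=\|v\|z^\top e$. Hence, whatever the size of $v$,
\[
\|v\|\;\E_2[W(z^\top e)^2\psi'(r)]\leq\E_2[W(z^\top e)\psi(r)].
\]
The expectation on the right vanishes under $P_1$, so it is $\lesssim a\sqrt s\,\lambda$ by (a). If $v\neq0$, then $e$ is admissible, because $\theta_2-\theta_1\in L_0(2q)$. The expectation on the left is then at least $a/(10L)$ under $P_1$. By (a) and \eqref{eq:sizes}, it is at least $a/(20L)$ under $P_2$. This proves (b).
\end{proof}

Let $T=\lceil L^6\rceil$. Split the sample into $T+3$ blocks of equal size $n_1\geq n/L^7$, discarding any remainder.

\begin{lemma}\label{lem:pilot}
Given $q$, one can compute from the first two blocks an integer $\hat m$ and, when $\hat m\geq K^3q$, a vector $\tilde\theta\in L_0(q)$ and the objects of Lemmas~\ref{lem:band} and~\ref{lem:window} for some law in $\cP(q,\hat m)$. For every $0\leq m\leq n$ and every true law $P\in\cP(q,m)$, the following holds with probability at least $1-n^{-3}$. We have $\hat m\geq m$, and if $\hat m\geq K^3q$, then $P$ is regular and
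\begin{equation}\label{eq:pilot}
v=M^{-1/2}(\theta_0-\tilde\theta)/h\quad\text{satisfies}\quad\|v\|\lesssim\sqrt q\,\lambda .
\end{equation}
\end{lemma}

\begin{proof}
For an integer $s\geq1$, let $\mathcal C_s$ consist of the sets
\[
\{(x,y):x^\top Qx\leq L^2,\ x^\top u\in I_1,\ y-x^\top\theta\in I_2\}.
\]
Here $u,\theta\in L_0(s)$, the sets $I_1,I_2$ are intervals, and $Q\succeq0$ has rank at most $2L$ and involves at most $s$ coordinates. Fix the three supports and write $Q$ as a sum of outer products. Membership of a point is then decided by the signs of at most five polynomials of degree at most two, in at most $4Ls$ real parameters. By the bound of \citet{warren1968}, $10n$ such polynomials have at most $(C_1n)^{4Ls}$ sign patterns. There are at most $p^{3s}$ choices of supports. So $\mathcal C_s$ has at most $\exp(C_1sL^2)$ traces on any $2n_1$ points.

Let $\hat P$ be the empirical law of a block. For a class with at most $N$ traces on any $2n_1$ points, the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005} give
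\[
\PP\Big[\sup_B\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|>t\Big]\leq8Ne^{-n_1t^2/4}.
\]
Thus, outside an event of negligible probability, the first block satisfies
\begin{equation}\label{eq:fit}
\big|\sqrt{\hat P(B)}-\sqrt{P(B)}\big|\leq L^5\sqrt{s/n}\qquad\text{for all }s\geq1\text{ and }B\in\mathcal C_s,
\end{equation}
even with the right side halved. Let $\hat m$ be the largest integer for which some $P'\in\cP(q,\hat m)$ satisfies \eqref{eq:fit} in place of $P$, and put $\hat m=0$ if there is none. Then $\hat m\geq m$. For measurability, we search within countable subfamilies whose laws of $(x,Y)$ are dense in total variation. These exist because the laws have densities, and the spare factor of two makes the restriction harmless.

Suppose that $\hat m\geq K^3q$, and apply Lemmas~\ref{lem:band} and~\ref{lem:window} to $P'$. For admissible $e$, the vector $M^{1/2}e$ has at most $5Lk$ nonzero coordinates. So Lemma~\ref{lem:compare} applies to $P_1=P'$, $P_2=P$, $s=k$ and every admissible $e$.

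Let $\theta'$ be the coefficient of $P'$. Part (b) gives $\|M^{-1/2}(\theta_0-\theta')\|/h\lesssim K^{-1/2}$. By \eqref{eq:trunc}, $t=x^\top(\theta_0-\theta')/h$ satisfies $|t|\leq1/2$ on $\{W=1\}$, apart from an event whose contribution is negligible. When $|t|\leq1/2$, the conditional means of $\varphi(r)$ and $\psi'(r)$ under $P$ are at least $\beta/2$ and $\beta^3/2$. The latter mean is always at most $\beta^3$. Part (a) now yields
\[
\E[W\beta]\leq2\E'[W\beta]+aL^{-9},\qquad \E[W\beta^3]\leq2a+aL^{-9},\qquad \E[W\beta^3(z^\top e)^2]\geq\frac a{9L}-aL^{-9}.
\]
Hence $P$ is regular.

The matrix $Q$ is independent of the second block. For that block, consider only the sets with this $Q$ and with $u,\theta\in L_0(2q)$. The same argument shows that $P$ satisfies the inequality in \eqref{eq:fit} on these sets with $s=2q$, outside an event of negligible probability. Choose any $P''\in\cP(q,0)$ that does so too, and let $\tilde\theta$ be its coefficient. Lemma~\ref{lem:compare}(b), with $P_1=P$, $P_2=P''$ and $s=q$, gives \eqref{eq:pilot}.
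\end{proof}

The error of $\tilde\theta$ is $hM^{1/2}v$, which may still be large in the range of $Q$. The last lemma corrects this.

\begin{lemma}\label{lem:debias}
Condition on the first two blocks. Suppose that $\hat m\geq K^3q$ and that the conclusions of Lemma~\ref{lem:pilot} hold. For any unit vector $e$ supported in $J$, the remaining blocks yield a statistic $\hat\alpha$ such that, with probability at least $1-n^{-3}$,
\[
|\hat\alpha-e^\top v|\lesssim\lambda+\sqrt K\,q\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $r=(Y-x^\top\tilde\theta)/h=\xi+t$, where $t=z^\top v$. Put $A=\E[W\psi'(r)zz^\top]$ and $\eta=1/(L^3a)$. By \eqref{eq:means}, \eqref{eq:trunc} and \eqref{eq:regular}, every admissible $u$ satisfies $a/(21L)\leq u^\top Au\leq13L^2a$. Therefore
\begin{equation}\label{eq:spectrum}
2L^{-5}\leq\eta\,u^\top Au\leq1 .
\end{equation}
For every unit vector $u$, the same three displays give
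\begin{equation}\label{eq:cubic}
\big|\E[W\psi(r)z^\top u]-u^\top Av\big|=\big|\E[W\beta^5t^3e^{-\beta^2t^2/2}z^\top u]\big|\lesssim a\|v\|^3 .
\end{equation}

Fix unit vectors $u,u'$. After truncation as in \eqref{eq:trunc}, the variables $W\psi(r)z^\top u$ and $W\psi'(r)(z^\top u)(z^\top u')$ are $\lesssim1$ in absolute value and have variance $\lesssim\E[W\beta]\lesssim\bar b$. Since $n\bar b\geq1$, Bernstein's inequality shows that, for either variable,
\begin{equation}\label{eq:bern}
|\text{block average}-\text{mean}|\lesssim\sqrt{\bar b/n}=a\lambda
\end{equation}
outside an event of negligible probability.

We approximate a solution of $A\zeta=e$ by a thresholded Neumann series. Let $\hat A_0,\ldots,\hat A_{T-1}$ be the averages of $W\psi'(r)zz^\top$ over the next $T$ blocks. Starting from $\nu_0=e$, write
\begin{equation}\label{eq:iterate}
(I_p-\eta\hat A_l)\nu_l=\nu_{l+1}+d_l .
\end{equation}
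Here $\nu_{l+1}$ keeps the coordinates in $J$ and the $k$ coordinates outside $J$ of largest absolute value, and $d_l$ holds any others. The vector $\nu_l$ is independent of $\hat A_l$. By \eqref{eq:bern} and a union bound, we may assume that, for all $l$,
\begin{equation}\label{eq:noise}
\|\eta(\hat A_l-A)\nu_l\|_\infty\lesssim\lambda\|\nu_l\|,\qquad |\eta\,v^\top(\hat A_l-A)\nu_l|\lesssim\lambda\|v\|\,\|\nu_l\| .
\end{equation}

Let $D$ be the union of $J$ and the supports of $\nu_l$ and $\nu_{l+1}$. Then $|D|\leq5Lk$, and every unit vector supported in $D$ is admissible. Restrict \eqref{eq:iterate} to $D$. By \eqref{eq:spectrum}, the corresponding submatrix of $I_p-\eta A$ has norm at most $1-2L^{-5}$. By \eqref{eq:noise}, the remaining term has norm $\lesssim\sqrt k\,\lambda\|\nu_l\|\lesssim K^{-1/2}\|\nu_l\|$. Hence
\[
\|\nu_{l+1}\|\leq(1-L^{-5})\|\nu_l\|,\qquad \|\nu_T\|\leq1/n\leq\lambda,\qquad \|d_l\|_\infty\leq k^{-1/2}.
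\]
The vector $d_l$ vanishes on $J$, and $v$ has at most $2q$ nonzero coordinates outside $J$. So $|v^\top d_l|\leq\sqrt{2q/k}\,\|v\|$.

Put $\zeta=\eta\sum_{l<T}\nu_l$, so that $\|\zeta\|\lesssim1/a$. Summing \eqref{eq:iterate} gives
\[
A\zeta-e=-\nu_T-\sum_{l<T}d_l-\eta\sum_{l<T}(\hat A_l-A)\nu_l ,
\]
and thus $|v^\top(A\zeta-e)|\lesssim\|v\|(\lambda+\sqrt{q/k})$. Let $\hat\alpha$ be the average of $W\psi(r)z^\top\zeta$ over the last block. By \eqref{eq:cubic} and \eqref{eq:bern},
\[
|\hat\alpha-e^\top v|\lesssim\lambda+\|v\|^3+\|v\|(\lambda+\sqrt{q/k}).
\]
The lemma follows from $\|v\|\leq1$, \eqref{eq:pilot} and $k^{-1/2}\leq\sqrt K\lambda$.
\end{proof}

We can now prove the two theorems of Section~\ref{sec:res-sparse}.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:lower}.}
It suffices to treat $\kappa+\kappa^3$ and the other two terms separately. The first two constructions below use a fixed support, which proves the last sentence of the theorem.

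We use the following form of Fano's inequality \citep{duchi2013}. Let $\theta_0$ be uniform on a ball of radius $\delta$ in the first $q$ coordinates, and let $\mathcal I$ be its mutual information with the data. Then, for $0<c<1$,
\begin{equation}\label{eq:fano}
\PP(\|\hat\theta-\theta_0\|\leq c\delta)\leq\frac{\mathcal I+\log2}{q\log(1/c)} .
\end{equation}
So $\mathcal I\leq C_1q$ gives a lower bound of order $\delta^2$. If $\varepsilon>1/8$, every term in \eqref{eq:lower} is at most $C_1q/n$, and we take $\sigma\equiv1$ and $\delta^2=q/n$. Assume from now on that $\varepsilon\leq1/8$.

\smallskip
\emph{The term $\kappa+\kappa^3$.} Independently of $x$, let $\sigma^2$ equal $1$ with probability $\varepsilon$ and otherwise be exponential with mean $2/\tau^2$, where $\tau\leq1$. The error density is $f=\varepsilon\phi+(1-\varepsilon)g$, where $\phi$ is standard normal and $g(y)=\tau e^{-\tau|y|}/2$. Since $f\geq g/2$,
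\begin{align*}
\chi^2\{f(\cdot-t)\,\|\,f\}&\leq4\varepsilon^2\int\frac{\{\phi(y-t)-\phi(y)\}^2}{g(y)}\,dy+4(e^{\tau|t|}-1)^2\\
&\leq C_1\left\{\frac{\varepsilon^2}{\tau}\min(1,t^2)+\tau^2t^2\right\}e^{2\tau|t|}.
\end{align*}
Average over $t=x^\top\theta_0$ and bound Kullback--Leibler divergence by $\chi^2$. For $\tau\delta\leq1$ this gives
\[
\mathcal I\leq C_1n\{\varepsilon^2\tau^{-1}\min(1,\delta^2)+\tau^2\delta^2\}.
\]
Take $(\tau,\delta^2)=(\varepsilon^{2/3},\kappa)$ if $\kappa\leq1$, and $(\tau,\delta^2)=(\varepsilon^{2/3}/\kappa,\kappa^3)$ otherwise. In each case both terms in braces equal $q/n$, and \eqref{eq:fano} applies.

\smallskip
\emph{The term $n^2/m^3$.} Write $x=(x^{(1)},x^{(2)})\in\R\times\R^{p-1}$. Choose $w\leq2\varepsilon$ with $\PP(|x^{(1)}|\leq w)=\varepsilon$. Let $\sigma^2=1$ on this slab and $\sigma^2=\varepsilon^{-3}$ off it. The Kullback--Leibler divergence between the samples with $\theta_0=0$ and $\theta_0=(\delta,0,\ldots,0)$ is at most $5n\varepsilon^3\delta^2/2$. For $\delta^2=1/(5n\varepsilon^3)$, their total variation distance is at most $1/2$. Under one of them, the error is therefore at least $\delta/2$ with probability at least $1/4$.

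\smallskip
\emph{The last term.} Put $s=\min(q,\lfloor\sqrt p\rfloor)-1$. If $s=0$, this term is at most $4n^2/m^3$. Otherwise $s\geq\min(q,\sqrt p)/3$ and $s^2\leq p-1$. Let $w=4\varepsilon\leq1/2$ and $\rho^2=c_1s/m$, where $c_1$ is a small absolute constant. Let $\gamma\in\R^{p-1}$ have $s$ coordinates equal to $\rho/\sqrt s$ and the others zero.

For each $\gamma$ and each choice of sign we construct a law. Draw a label $\Lambda\sim\text{Bernoulli}(\varepsilon)$. When $\Lambda=1$, take independent standard normal variables $U,V$ and set
\[
x^{(1)}=wU,\qquad Y=\pm V,\qquad x^{(2)}\mid U,V\sim\mathrm N\big((U+V)\gamma,\ I_{p-1}-3\gamma\gamma^\top\big).
\]
The covariance of $x$ is then
\[
\Sigma_\gamma=\begin{pmatrix}w^2&w\gamma^\top\\ w\gamma&I_{p-1}-\gamma\gamma^\top\end{pmatrix}\preceq I_p,\qquad \det\Sigma_\gamma=w^2(1-2\rho^2)\geq w^2/4 .
\]
So its density $g_\gamma$ satisfies $\varepsilon g_\gamma\leq\phi_p/2$, where $\phi_p$ is the $\mathrm N(0,I_p)$ density. The vector $x^{(2)}-U\gamma$ and the variable $V$ are jointly independent of $U$. That vector has covariance $I_{p-1}-2\gamma\gamma^\top$, and its covariance with $V$ is $\gamma$. Hence $Y\mid x,\Lambda=1$ is normal with mean $x^\top\theta_0$ and variance $\sigma^2$, where
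\begin{equation}\label{eq:tilt}
\theta_0=\pm\frac{(-\rho^2/w,\ \gamma)}{1-2\rho^2},\qquad \sigma^2=1-\frac{\rho^2}{1-2\rho^2}\leq1 .
\end{equation}
When $\Lambda=0$, draw $x$ from the density $(\phi_p-\varepsilon g_\gamma)/(1-\varepsilon)$ and $Y$ from $\mathrm N(x^\top\theta_0,\sigma_*^2)$. Then $x\sim\mathrm N(0,I_p)$ marginally, and the law belongs to $\cP(q,m)$.

As $\sigma_*\to\infty$, replacing the responses with $\Lambda=0$ by independent $\mathrm N(0,\sigma_*^2)$ variables changes the law by a vanishing amount in total variation. We may thus discard them, reveal the labels, and study $(\Lambda,x,\Lambda Y)$. Let $P_0$ be its law when $\gamma=0$ and $\rho=0$, which is the same for both signs. Fix a sign, and let $\ell_\gamma$ be the likelihood ratio of one observation with respect to $P_0$.

On $\{\Lambda=1\}$, the $\chi^2$ divergence between the two normal laws equals
\[
\Delta=\{(1-\rho^2)(1-3\rho^2)\}^{-1/2}-1\leq C_1\rho^2 .
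\]
Since $\phi_p-\varepsilon g_0\geq\varepsilon g_0$, and marginalization does not increase $\chi^2$,
\[
\E_0(\ell_\gamma-1)^2=\varepsilon\Delta+\varepsilon^2\int\frac{(g_\gamma-g_0)^2}{\phi_p-\varepsilon g_0}\leq2\varepsilon\Delta .
\]
The law of $O=(\Lambda,x^{(1)},\Lambda Y)$ does not depend on $\gamma$, so $\E_0[\ell_\gamma\mid O]=1$. Under $P_0$, the vector $x^{(2)}$ is standard normal and independent of $O$. Moreover $\ell_\gamma$ is a fixed function of $O$ and $\gamma^\top x^{(2)}/\rho$.

The inequality of \citet{gebelein1941} states that functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. Apply it given $O$. If the supports of $\gamma$ and $\gamma'$ share $H$ coordinates, then
\[
\E_0[\ell_\gamma\ell_{\gamma'}]\leq1+C_1\varepsilon\rho^2H/s=1+C_1c_1H/n .
\]
Now choose the support of $\gamma$ uniformly. For two independent choices $H$ is hypergeometric, so its moment generating function is at most that of $\text{Binomial}(s,s/(p-1))$. The $\chi^2$ divergence of the resulting mixture of $n$-fold products from $P_0^n$ is therefore at most
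\[
\E e^{C_1c_1H}-1\leq\exp\left\{\frac{s^2}{p-1}(e^{C_1c_1}-1)\right\}-1\leq\frac19
\]
for small $c_1$. The mixtures for the two signs are each within total variation $1/6$ of $P_0^n$. For large $\sigma_*$, the corresponding laws of the actual data are within $1/2$ of each other. Under one of them, $\hat\theta$ misses the sign of the first coordinate with probability at least $1/4$. By \eqref{eq:tilt}, its squared error is then at least $\rho^4/w^2=c_1^2s^2n^2/(16m^4)$. \qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:upper}.}
First suppose that $q$ is given and that the true law lies in $\cP(q,0)$. Apply Lemma~\ref{lem:pilot}, and suppose that $\hat m\geq K^3q$. Let $\{e_j\}$ be an orthonormal basis of the range of $Q$. It has at most $2L$ elements, all supported in $J$. With $\hat\alpha_j$ from Lemma~\ref{lem:debias}, put
\[
\hat\theta_q=\tilde\theta+h(M^{1/2}-I_p)\sum_j\hat\alpha_je_j .
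\]
Then $\theta_0-\hat\theta_q=hv+h(M^{1/2}-I_p)\sum_j(e_j^\top v-\hat\alpha_j)e_j$. So, outside an event of probability at most $n^{-2}$,
\[
\|\hat\theta_q-\theta_0\|^2\lesssim h^2q\lambda^2+h^2\|M\|\lambda^2+Kh^2\|M\|q^2\lambda^4 .
\]
Evaluate $\varepsilon$ and $\kappa$ at $\hat m$. We have $\bar b\leq b$, $\bar b\leq\|M\|^{-1/2}$ and $\|M\|^{1/2}\leq2/a$. By \eqref{eq:band} and $h\geq1$,
\begin{equation}\label{eq:three}
\begin{gathered}
h^2q\lambda^2\lesssim\kappa+K^4\kappa^3,\qquad
h^2\|M\|\lambda^2\leq\frac{2h^2}{na^3}\lesssim\frac{n^2}{\hat m^3},\\
h^2\|M\|q^2\lambda^4\leq\frac{h^2q^2}{n^2a^4}\lesssim\frac{q^2n^2}{\hat m^4}.
\end{gathered}
\end{equation}
Let $R(q,m)$ be the expression in braces in \eqref{eq:upper}. We have shown that $\|\hat\theta_q-\theta_0\|^2\lesssim K^4R(q,\hat m)$, and hence that it is at most $K^5R(q,\hat m)$.

Let $B_q$ be the closed ball with center $\hat\theta_q$ and squared radius $K^5R(q,\hat m)$. Put $B_q=\R^p$ if $\hat m<K^3q$ or if a required fit does not exist. Construct these sets for every sparsity level up to $\min(n,p)$. Let $\hat q$ be the least level for which $\bigcap_{q'\geq\hat q}B_{q'}$ is nonempty, and let $\hat\theta$ be the point of least norm in that intersection.

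Now let the true law lie in $\cP(q,m)$ with $m\geq K^3q$. With probability at least $1-1/n$, we have $\theta_0\in B_{q'}$ for all $q'\geq q$, and $\hat m\geq m$ at level $q$. Then $\hat q\leq q$, so both $\hat\theta$ and $\theta_0$ lie in $B_q$. Since $R(q,m)$ decreases in $m$, we obtain $\|\hat\theta-\theta_0\|^2\leq4K^5R(q,m)$. \qed

\section{Proofs: Known support}\label{sec:pf-known}

When $p=q$, the term $q\lambda^2$ in Lemma~\ref{lem:debias} has to be removed. We solve the estimating equation exactly, and use the symmetry of the errors to cancel its bias. This takes two lemmas.

Condition on the first two blocks. Suppose that $\hat m\geq K^3q$ and that the conclusions of Lemma~\ref{lem:pilot} hold. Every unit vector is now admissible, since $k\geq q$. With sums running over the third block, define
\[
S(u)=\frac1{n_1}\sum_iW_iz_i\,\psi(\xi_i-z_i^\top u),\qquad u\in\R^q .
\]
This is the gradient of $n_1^{-1}\sum_iW_i\varphi(\xi_i-z_i^\top u)$. It is an observable function of $\theta=\theta_0+hM^{1/2}u$, because $\xi_i-z_i^\top u=(Y_i-x_i^\top\theta)/h$. For the analysis only, let $S^\circ$ be the same expression with the sum restricted to $D^\circ=\{i:W_i=1,\ |\xi_i|\leq L\}$.

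\begin{lemma}\label{lem:concave}
With probability at least $1-n^{-3}$, the following hold. For all index sets $D$ and all unit vectors $e$,
\begin{equation}\label{eq:design}
\sum_{i\in D}W_i(z_i^\top e)^2\leq4q+4L^2|D| .
\end{equation}
Moreover, $G=S$ and $G=S^\circ$ both satisfy
\begin{equation}\label{eq:concave}
\|G(0)\|\lesssim a\sqrt q\,\lambda,\qquad -\nabla G(u)\succeq\frac a{40L}I_q\quad\text{for }\|u\|\leq\frac1{4L}.
\end{equation}
Consequently $S$ and $S^\circ$ have unique zeros $\hat u$ and $u^\circ$ in this ball, and both zeros have norm $\lesssim\sqrt q\,\lambda$.
\end{lemma}

\begin{proof}
The norm of a $j\times q$ standard normal matrix exceeds $\sqrt q+\sqrt j+t$ with probability at most $e^{-t^2/2}$. Take $t^2=12jL$ and sum over the at most $n^j$ index sets of each size $j$. With probability at least $1-2n^{-5}$, this gives $\sum_{i\in D}(x_i^\top e)^2\leq2q+L^2|D|$ for all $D$ and $e$. Since $\|z_i-x_i\|\leq L$ when $W_i=1$, \eqref{eq:design} follows.

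Each coordinate of $G(0)$ has mean zero. The argument for \eqref{eq:bern} shows that it is $\lesssim a\lambda$ in absolute value. This proves the first part of \eqref{eq:concave}.

In the sum defining $-e^\top\nabla G(u)e$, replace $(z_i^\top e)^2$ by $\min\{(z_i^\top e)^2,4L^2\}$. By \eqref{eq:design} and $|\psi'|\leq1$, the change is at most $4q/n_1\lesssim a/K$, uniformly in $u$ and $e$.

Fix $u$ and $e$. By \eqref{eq:trunc}, we may assume $|z^\top u|\leq1/2$ when computing the mean of the modified average. The terms omitted from $S^\circ$ are then negligible. By \eqref{eq:means} and \eqref{eq:regular}, the mean is at least $a/(21L)$. The summands are $\lesssim1$ in absolute value and have variance $\lesssim\bar b$. By Bernstein's inequality, with probability at least $1-e^{-qL^2}$ the deviation from the mean is
\[
\lesssim\sqrt{\bar bq/n}+q/n\lesssim a/K .
\]
Apply this on an $n^{-5}$-net of pairs $(u,e)$, which has at most $e^{C_1qL}$ points. By \eqref{eq:design} for singletons, the summands are $n^2$-Lipschitz in $(u,e)$. The second part of \eqref{eq:concave} follows.

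Finally, $G$ is the gradient of a strongly concave function on the ball. Its maximizer $u$ there satisfies $G(u)^\top u\geq0$, whence $\|u\|\leq40L\|G(0)\|/a\lesssim\sqrt q\,\lambda$. By \eqref{eq:sizes} the maximizer is interior, so it is the unique zero of $G$.
\end{proof}

\begin{lemma}\label{lem:odd}
For any fixed unit vector $e$, we have $|e^\top\hat u|\lesssim\lambda$ with probability at least $1-2n^{-3}$.
\end{lemma}

\begin{proof}
As in \eqref{eq:smallres}, $\PP(i\in D^\circ)\lesssim\bar b$. Hence $|D^\circ|\lesssim n\bar b$ outside an event of negligible probability. Since $q\leq n\bar b$, \eqref{eq:design} then shows that the matrix $Z^\circ$ with rows $z_i^\top$, $i\in D^\circ$, has norm $\lesssim\sqrt{n\bar b}$.

Condition on all $(x_i,\sigma_i)$ and on $D^\circ$, with values for which these bounds hold. The variables $\xi_i$, $i\in D^\circ$, are independent, symmetric and unimodal on $[-L,L]$. We can therefore write $\xi_i=R_iU_i$, where $0\leq R_i\leq L$, $U_i$ is uniform on $[-1,1]$, and all these variables are independent. Condition also on the $R_i$, and write $S^\circ(u;U)$ to show the dependence on $U=(U_i)_{i\in D^\circ}$.

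Let $\mathcal A$ be the set of $U$ for which $S^\circ$ satisfies \eqref{eq:concave}. Since $S^\circ(u;-U)=-S^\circ(-u;U)$, the set $\mathcal A$ is symmetric and $u^\circ$ is an odd function on it. For $U,U'\in\mathcal A$, strong concavity and $|\psi'|\leq1$ give
\[
\frac a{40L}\|u^\circ(U)-u^\circ(U')\|\leq\|S^\circ(u^\circ(U);U')-S^\circ(u^\circ(U);U)\|\leq\frac{L\|Z^\circ\|}{n_1}\|U-U'\| .
\]
So $u^\circ$ has Lipschitz constant $\lesssim\lambda$ on $\mathcal A$.

For a unit vector $e'$, extend $e'^\top u^\circ$ to the whole cube with the same Lipschitz constant, and take the odd part of the extension. The result agrees with $e'^\top u^\circ$ on $\mathcal A$ and has mean zero. The uniform law on the cube is the image of the standard normal law under a $1$-Lipschitz map. Gaussian concentration thus gives $|e'^\top u^\circ|\lesssim\lambda$ on $\mathcal A$, outside an event of negligible probability.

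Use this for $e'=e$ and for each $e'=z_i/\|z_i\|$ with $W_i=1$. For these $i$ we have $\|z_i\|\lesssim\sqrt q$, so $|z_i^\top u^\circ|\lesssim\sqrt q\,\lambda$, and hence $|z_i^\top u^\circ|\leq1/2$. Every term of $S(u^\circ)-S^\circ(u^\circ)$ therefore evaluates $\psi$ at a point of absolute value at least $L-1/2$. It follows that $\|S(u^\circ)\|$ is negligible. By \eqref{eq:concave} for $S$, we get $\|\hat u-u^\circ\|\leq\lambda$, which completes the proof.
\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{thm:known}.}
Let $\hat\theta$ be the solution of
\[
\sum_iW_iz_i\,\psi\{(Y_i-x_i^\top\theta)/h\}=0,\qquad \|M^{-1/2}(\theta-\tilde\theta)\|\leq h/(8L),
\]
when these objects are defined and the solution is unique. Put $\hat\theta=0$ otherwise. By Lemmas~\ref{lem:pilot} and~\ref{lem:concave}, both $\|v\|$ and $\|\hat u\|$ are $\lesssim1/K$. Hence the solution exists, is unique, and equals $\theta_0+hM^{1/2}\hat u$.

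Apply Lemma~\ref{lem:odd} to an orthonormal basis of the range of $Q$, which has at most $2L$ elements. With probability at least $1-1/n$,
\[
\|\hat\theta-\theta_0\|^2=h^2(\|\hat u\|^2+\hat u^\top Q\hat u)\lesssim h^2q\lambda^2+h^2\|M\|\lambda^2 .
\]
The theorem follows from \eqref{eq:three} and $\hat m\geq m$. \qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:indep}.}
The construction for $\kappa+\kappa^3$ in the proof of Theorem~\ref{thm:lower} has $\sigma$ independent of $x$ and a fixed support. This gives the lower bound.

For the upper bound, restrict the fitted law $P'$ in Lemma~\ref{lem:pilot} to the same subclass. Then $\E'[\beta^3(x^\top e)^2]=a$ for every unit vector $e$, so the procedure in Lemma~\ref{lem:window} stops at $Q=0$. By \eqref{eq:pilot}, $\|\tilde\theta-\theta_0\|^2\lesssim h^2q\lambda^2$. Now apply \eqref{eq:three}. \qed

\section{Final Remarks}\label{sec:remarks}

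For a standard normal design, and $m/q$ above a fixed power of $L$, we have determined the minimax rate up to logarithms when $q\leq\sqrt p$ and when the support is known. For $\sqrt p<q<p$, Theorems~\ref{thm:lower} and~\ref{thm:upper} remain valid, but their last terms differ and we do not know the rate in general. We have not optimized the powers of $L$. The minimum distance step is an exhaustive search, and we do not know how much of the rate can be attained in polynomial time.

The lower bounds apply to every Bayes estimator, so the rates found here are the benchmark for global-local priors in this model. It is open whether a natural hierarchical prior attains them. Lemma~\ref{lem:window} suggests a form for such a prior, in which the distribution of $\sigma_i^2$ depends on logarithmically many sparse linear combinations of the covariates.

\end{document}
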